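# The Exact Signal Threshold for Sparse Mean Estimation at Every Corruption Level

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the recovery of a sparse mean from adversarially corrupted samples of a distribution with covariance at most $\sigma^2I$. When the corrupted fraction $\epsilon$ is small and the nonzero entries exceed a large multiple of $\sigma\sqrt\epsilon$, the support is known to be recoverable in near-linear time. We determine exactly how much signal is needed, for every $\epsilon\in(0,1)$, when a short list of answers is allowed. Under strong contamination the threshold is
$$\sigma\Big(\sqrt{\tfrac{\epsilon}{1-\epsilon}}+\tfrac{\sqrt\epsilon}{1-\epsilon}\Big),$$
and under additive contamination it is $\sigma\sqrt{\epsilon/(1-\epsilon)}$. At the threshold, a list containing the support needs $d/4$ entries, whatever the sample size. At $1+\gamma$ times the threshold, we find such a list of size $O(1/((1-\epsilon)\gamma))$ in time near-linear in the dimension $d$. The sample size is logarithmic in $d$ and optimal for fixed $\gamma$, and the sparsity $k$ need not be known. As a consequence, above the threshold a heavy-tailed sparse mean can be list-decoded in near-linear time from a number of samples nearly linear in $k$, even when most of the data are outliers.

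## 1 Introduction

A robust estimator should tolerate both heavy tails and deliberately planted points. In high dimensions it should also be fast and exploit structure. These goals conflict in robust sparse mean estimation. About $k\log d$ samples determine a $k$-sparse mean in $\mathbb R^d$, yet efficient algorithms appear to need about $k^2$ [DKS17, BB20].

Ma, Chen, He, Fattahi and Hu [MCHFH23] observed that the conflict disappears when the smallest nonzero magnitude $\mu^\star_{\min}$ of the mean is large enough. Their first stage finds the support by a subgradient method that treats each coordinate separately. Their second stage runs a dense estimator on that support. The guarantee asks for $\mu^\star_{\min}\ge31\sigma\sqrt\epsilon$, a third-moment bound, and $\epsilon\le0.01$.

We study their signal condition in a model that contains theirs.

**Definition 1.1 (Contamination model).** Let $0<\alpha\le\beta\le1$ and $\epsilon=1-\alpha>0$. First, $m=\alpha n/\beta$ clean samples are drawn i.i.d. from $\mathbb P$. An adversary inspects them, keeps $\beta m=\alpha n$ of them, and adds $\epsilon n$ arbitrary points. The algorithm receives these $n$ points in arbitrary order. We assume that $m$ and $\alpha n$ are integers.

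The case $\beta=\alpha$ is *strong contamination*. The case $\beta=1$ is *additive contamination*, the standard model of list-decodable learning [CSV17]. For $\epsilon\ge1/2$ the adversary can imitate a second distribution, so the output must be a list. This leads to the following question.

> *Exactly how strong must the signal be for the support to be recoverable, and does that strength still give a fast, sample-efficient estimator when most of the data are corrupted?*

We answer both parts. Put
$$\theta=\frac{1-\alpha}{\alpha},\qquad a=\sqrt{\frac{1-\beta}{\beta}},\qquad b=\sqrt{\frac\theta\beta},\qquad \tau^\star=a+b .$$
Our contributions are as follows (see also Table 1).

- **An exact threshold.** The support can be confined to a list of dimension-independent size if and only if the guaranteed value of $\mu^\star_{\min}/\sigma$ exceeds $\tau^\star$. Only the covariance is assumed bounded.
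- **Near-linear time down to the threshold.** For fixed $\epsilon$, every signal level above $\tau^\star$ is handled in time $\tilde O(d)$, without knowledge of $k$.
- **Optimal sample size and list size.** At signal $(1+\gamma)\sigma\tau^\star$, the sample complexity is $\Theta(\log d/(\alpha^2\epsilon))$ for fixed $\gamma$. The list has size $O(1/(\alpha\gamma))$, which is optimal for small $\gamma$ when $\alpha\le1/4$.
- **No $k^2$ barrier beyond the breakdown point.** For $\alpha\le1/2$, a second stage estimates the mean to error $O(\sigma\tau^\star)$ from $\tilde O(k/\alpha)$ further samples.

| Method | Corruption | Requirements beyond $\Sigma\preceq\sigma^2I$ | Samples | Time in $d$ |
|---|---|---|---|---|
| [MCHFH23] | strong, $\epsilon\le0.01$ | third moments, $\mu^\star_{\min}\ge31\sigma\sqrt\epsilon$ | $(k+\log d)/\epsilon$ | $\tilde O(d)$ |
| [CMY20, DKKLT21] | additive, $\epsilon>1/2$ | none | $d/\alpha$ | $\tilde O(d^2)$ |
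| [DKKPP22] | additive, $\epsilon>1/2$ | light tails, known $k$ | $(k\log d)^{O(1)}/\alpha$ | $\mathrm{poly}(d)$ |
| **Ours, Stage 1** | both, every $\epsilon$ | $\mu^\star_{\min}\ge(1+\gamma)\sigma\tau^\star$ | $\log d/(\alpha^2\epsilon)$ | $\tilde O(d)$ |
| **Ours, full** | both, $\epsilon\ge1/2$ | $\mu^\star_{\min}\ge(1+\gamma)\sigma\tau^\star$ | $\tilde O(k)/\alpha+\log d/\alpha^2$ | $\tilde O(d)$ |

*Table 1. Guarantees for fixed $\gamma$ and fixed failure probability.*

## 2 Related Work

**Robust sparse mean estimation.** For small $\epsilon$ and without a signal condition, [DKLP22] attain error $O(\sigma\sqrt\epsilon)$ from $O(k^2\log d/\epsilon)$ samples under coordinate-wise fourth moments. We borrow their coordinate-wise clipping. Faster algorithms for small $\epsilon$ appear in [Pen24, IP26]. The signal condition and the two-stage design come from [MCHFH23], but our proofs do not use their theorems.

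**List-decodable estimation.** For dense means with bounded covariance, the optimal error is of order $\sigma/\sqrt\alpha$ [CSV17, DKS18], and it is attainable in near-linear time in the input size [CMY20, DKKLT21]. Sparse means have been treated for Gaussian or light-tailed inliers [ZS22, DKKPP22]. The tradeoff between list size and accuracy for Gaussians is studied in [CCKL25]. We know of no earlier exact threshold for support recovery in this model.

Several of our tools are familiar. Branching on one-dimensional projections recalls the multifilter of [DKS18]. Counting nearly disjoint candidate inlier sets is the idea behind Johnson's bound in coding theory, and related counting and pruning arguments appear in [SCV18, DKS18]. We also use Maurey's sampling argument and the variational formula for the $\chi^2$-divergence.

**Notation.** The symbols $C,c,\lesssim,O(\cdot)$ refer to universal constants, and $\tilde O$ hides powers of $\log(nd/\delta)$. Running times suppress the dependence on numerical precision. We set $\operatorname{sign}(0)=0$ and $0/0=0$. For a function $h$ on the data points, $\langle h\rangle$ is its average and $\|h\|^2=\langle h^2\rangle$. A *density* is a function $p$ on the data points with $0\le p\le1/\alpha$ and $\langle p\rangle=1$. Outside theorem statements we rescale so that $\sigma=1$.

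## 3 Overview of Our Approach

When $\epsilon\ge1/2$, the empirical distributions of the individual coordinates can be useless at any signal strength. Suppose half of the points equal $\Lambda e_\ell$ and the others equal $\Lambda(\mathbf 1-e_\ell)$. Then all coordinates have the same empirical distribution, for every $\ell$ and $\Lambda$. We therefore require one weighting of the data to explain our decisions on many coordinates at once.

**Witnesses.** Fix $\gamma\in(0,1]$ and set
$$\tau=(1+\gamma)\tau^\star,\quad \eta=\frac{\gamma\tau^\star}8,\quad R=\frac1{\beta\eta},\quad s=\Big(1+\frac\gamma2\Big)b,\quad \tau_0=a+s,\quad \lambda=\beta s .$$
Let $\mathrm{clip}$ be the projection onto $[-R,\tau+R]$. Define $f(x)=c_0(\mathrm{clip}(x)-\eta)$, where $c_0=\tau_0/(\tau-2\eta)$.

A sign $y\in\{-1,0,1\}$ at coordinate $i$ has two *residuals*, one for each $\varsigma=\pm1$:
$$g(x)=\begin{cases}\tau_0-f(\varsigma x_i)&\text{if }\varsigma=y,\\ f(\varsigma x_i)&\text{otherwise.}\end{cases}$$
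For the correct sign, both residuals are bounded above by the clipped noise. Any two different signs at the same coordinate have a pair of *complementary residuals* $g$ and $\tau_0-g$.

Call an integer $N$ *admissible* if $5/\alpha\le N\le\lceil10^4/(\alpha\gamma^2)\rceil$, and let
$$\mathcal T=\{0,1/\lambda\}\cup\{(N-1)/\lambda-\tau_0:\ N\text{ admissible}\}.$$

**Definition 3.1 (Witness).** A witness is a pair $w=(p,z)$, where $p$ is a density and $z\in\mathbb R^d_{\ge0}$ satisfies $\|z\|_2\le a$. It *supports* sign $y$ at coordinate $i$ if both residuals $g$ satisfy
$$\langle p\,(g+t)_+^2\rangle\le t^2+2z_it+1/\beta\qquad\text{for all }t\in\mathcal T. \tag{1}$$
An assignment of signs to some coordinates is *feasible* if one witness supports all of them.

Here $p$ is a guess for the kept clean points, and $z$ is the shift in their mean caused by deletions. The covariance bound forces all coordinates to share the single budget $\|z\|_2\le a$.

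The witnesses supporting a given sign form a convex set. Feasibility is decided by minimizing $\|z\|_2^2$ under linear constraints. This is a convex quadratic program, so it takes polynomial time [KTK80].

**Algorithm 1.** *Input:* the data and $\sigma,\alpha,\beta,\gamma,\delta$.

*Stage 1.*

1. **Subsample.** Keep a random subsample of logarithmic size, and adjust the parameters as in Section 5.2.
2. **Branch.** Start from the empty assignment. At each node, compute for every unassigned coordinate the signs that can be added feasibly. If some coordinate has at least two, choose one such coordinate and create a child for each of its feasible signs. Otherwise the node is a leaf.
3. **Complete.** At each leaf where every unassigned coordinate has exactly one feasible sign, form the resulting vector in $\{-1,0,1\}^d$.
4. **Check.** Let $U$ be the set of coordinates used for branching anywhere in the tree. Return the vectors whose restrictions to $U$ are feasible.

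*Stage 2.*

5. Run a dense list decoder on each returned support, using all the data. Prune the results as in Section 5.3.

Every program in Stage 1 involves only the subsample, the branching coordinates, and at most one other coordinate. The main work is to show that the size of the tree is bounded independently of $d$ and $k$.

## 4 Main Result

### 4.1 Stage 1: Identification of the Support Down to the Threshold

**Theorem 4.1 (Support recovery).** Let $\gamma\in(0,1]$. Let $\mathbb P$ have covariance $\Sigma\preceq\sigma^2I$ and mean $\mu^\star$ with $\mu^\star_{\min}\ge(1+\gamma)\sigma\tau^\star$. Suppose the data follow Definition 1.1 with
$$n\ge n_1:=\frac{C\log(2d/\delta)}{\gamma^4\alpha^2\epsilon}.$$
Then, with probability at least $1-\delta$, Stage 1 runs in time $O(n)+d\cdot\mathrm{poly}(n_1)$ and returns $O(1/(\alpha\gamma))$ vectors, one of which is $\operatorname{sign}(\mu^\star)$.

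**Comparison to the existing results.** Under strong contamination with small $\epsilon$, the threshold is $(2+o(1))\sigma\sqrt\epsilon$, and the list has size $O(1/\gamma)$. The guarantee of [MCHFH23] gives a single support at $31\sigma\sqrt\epsilon$. For $\epsilon>1/2$, one could threshold the output of a dense list decoder, but this loses a constant factor in the signal and takes $d/\alpha$ samples. The sparse list decoders need no signal condition, but they require light tails and $\mathrm{poly}(k,\log d)$ samples.

**Proof sketch.** Witnesses for different signs are far apart in a smoothed $\chi^2$-divergence (Lemma 5.1). Because densities are at most $1/\alpha$, their average $\chi^2$-divergence from their own mixture is at most $\theta$. These two bounds cross at $\tau^\star$. This rules out large families in which each member is separated from all the others by a single coordinate. A logarithmic potential then bounds the depth of the tree. Finally, a subtree with two leaves gains a margin that does not shrink with $\gamma$, so only a few disjoint subtrees can branch.

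### 4.2 Stage 2: Estimation on the Support

We use the following dense estimator.

**Proposition 4.1 (Adapted from [CMY20, Theorem 1.1] and [DKKLT21, Theorem 4]).** Let $\alpha<1/2$. Suppose that $n\gtrsim k/\alpha$ points in $\mathbb R^k$ include at least $\alpha n$ points whose second-moment matrix about $\mu$ is at most $\sigma^2I$. An algorithm running in time $\tilde O(nk)\,\mathrm{poly}(1/\alpha)$ returns $O(1/\alpha)$ vectors. With probability at least $1-\delta$, one of them is within $O(\sigma/\sqrt\alpha)$ of $\mu$.

**Theorem 4.2 (Guarantee for the full algorithm).** In the setting of Theorem 4.1, let $\alpha\le1/2$, let $\mu^\star$ be $k$-sparse, and let
$$n\gtrsim\frac{k\log(2k/\delta)}{\alpha}+\frac{\log(2d/\delta)}{\gamma^4\alpha^2}.$$
If $\beta=1$, the factor $\log(2k/\delta)$ may be dropped. With probability at least $1-\delta$, Algorithm 1 runs in time $\tilde O(nd)\,\mathrm{poly}(1/\alpha,1/\gamma)$ and returns $O(1/(\alpha\gamma))$ pairs $(y,\hat\mu)$, one of which satisfies
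$$y=\operatorname{sign}(\mu^\star),\qquad\|\hat\mu-\mu^\star\|_2\lesssim\sigma\tau^\star .$$

For $\beta=1$, the error $O(\sigma/\sqrt\alpha)$ and the term $k/\alpha$ are those of the dense estimator when it is told the support. The next theorem shows that the costs of finding the support are necessary.

**Theorem 4.3 (Information-theoretic lower bounds).** Consider an algorithm that returns at most $L$ sign vectors. Suppose its list contains $\operatorname{sign}(\mu^\star)$ with probability at least $3/4$ whenever $\Sigma\preceq\sigma^2I$ and $\mu^\star$ is $1$-sparse with $\mu^\star_{\min}\ge\kappa\sigma\tau^\star$.

- **(a)** If $\kappa\le1$, then $L\ge d/4$, for every $n$.
- **(b)** If $\kappa=1+\gamma$, $\gamma\le1/32$, $\alpha\le1/4$ and $d\ge1/(\alpha\gamma)$, then $L\gtrsim1/(\alpha\gamma)$, for every $n$.
- **(c)** If $\kappa\ge1$ and $n\le\log d/(8\kappa^2\alpha^2\epsilon)$, then $L\ge d^{1/4}/32$.

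**Comparison to the existing lower bounds.** The bounds of [MCHFH23, DKS18] give the order of the estimation error. Part (a) matches Theorem 4.1 including the constant, for all $\alpha$ and $\beta$. At the threshold, no algorithm improves by more than a constant factor on listing every $1$-sparse sign vector.

## 5 Proofs

Section 5.1 contains deterministic lemmas, valid for every dataset. Sections 5.2–5.4 prove the three theorems.

### 5.1 Preliminaries

Put $K=\lambda s=\lambda^2/\beta=(1+\gamma/2)^2\theta$. Since $\beta\ge\alpha$, we have $a\le\sqrt\theta\le b$. Hence
$$(1+\gamma)\theta\le K\le\tfrac94\theta,\qquad 2\lambda a\le3\theta,\qquad\lambda\tau_0\le2K. \tag{2}$$
In particular, all elements of $\mathcal T$ are nonnegative. Every density satisfies $\|p-1\|^2\le\theta$. We often use the pointwise inequality $p^2/r\ge2p\psi-r\psi^2$.

**Lemma 5.1 (Separation).** Let $(p,z)$ and $(q,z')$ support different signs at coordinate $i$. Let $N$ be admissible, and put $r=(1-1/N)q+p/N$. There is a function $\psi$ with values in $[0,N]$ such that
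$$\langle p^2/r\rangle\ \ge\ 2\langle p\psi\rangle-\langle r\psi^2\rangle\ \ge\ \frac1\alpha+\theta\Big(\gamma-\frac{21}{\alpha N}\Big)-2\lambda(z_i+z_i'-a).$$

*Proof.* Choose complementary residuals so that $q$ satisfies (1) for $g$ and $p$ satisfies (1) for $\tau_0-g$. Let $\psi$ be the projection of $1+\lambda g$ onto $[0,N]$. Taking $t=1/\lambda$ in (1) gives
$$\langle q\psi^2\rangle\le1+K+2\lambda z_i'.$$

Next take $t=(N-1)/\lambda-\tau_0$, so that $0\le N-\psi\le\lambda(\tau_0-g+t)_+$. Put
$$u=1+\lambda(\tau_0-z_i)=1+K+\lambda(a-z_i).$$
Then (1) gives
$$\langle p(N-\psi)^2\rangle\le\lambda^2(t+z_i)^2+K=(N-u)^2+K.$$

Since $2\psi-\psi^2/N=N-(N-\psi)^2/N$, we obtain
$$\begin{aligned}2\langle p\psi\rangle-\langle r\psi^2\rangle&\ge2u-\frac{u^2+K}N-\Big(1-\frac1N\Big)(1+K+2\lambda z_i')\\&\ge1+K-2\lambda(z_i+z_i'-a)-\frac{u^2-1}N .\end{aligned}$$
By (2), $1+K\ge1/\alpha+\gamma\theta$ and $u^2-1\le4K(1+K)\le21\theta/\alpha$. ∎

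A *star* consists of witnesses $w_1,\dots,w_N$ and distinct coordinates $i_1,\dots,i_N$ with the following property. At $i_\ell$, all witnesses other than $w_\ell$ support a common sign, and $w_\ell$ supports a different one. We write $w_\ell=(p_\ell,z_\ell)$.

**Lemma 5.2 (Stars).** There is no star of size $N=\lceil25/(\alpha\gamma)\rceil$.

*Proof.* Apply Lemma 5.1 to $w_\ell$ and the average of the other witnesses. For every $\ell$, the mixture is $r=\frac1N\sum_jp_j$. Since $p_\ell\le1/\alpha$, we have $\frac1N\sum_\ell\langle p_\ell^2/r\rangle\le1/\alpha$.

By Cauchy–Schwarz, the average over $\ell$ of the two shifts in Lemma 5.1 is
$$\frac1N\sum_\ell\Big(z_{\ell,i_\ell}+\frac1{N-1}\sum_{j\ne\ell}z_{\ell,i_j}\Big)\le a\sqrt{1+\frac1{N-1}}\le a+\frac aN .$$
Averaging the lemma over $\ell$ and using (2) gives $0\ge\theta(\gamma-24/(\alpha N))$, a contradiction. ∎

A *ladder* of length $D$ consists of witnesses $w_0,\dots,w_D$ and distinct coordinates $i_1,\dots,i_D$. At $i_j$, the witnesses $w_0,\dots,w_{j-1}$ support a common sign, and $w_j$ supports a different one. The *slack* of a witness $(p,z)$ at coordinate $i$ is
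$$\xi=\theta^{-1}\big[\langle p(1-\alpha p)\rangle+2\lambda(a-z_i)\big]\ge0 .$$

**Lemma 5.3 (Ladders).** Let $\rho\in[\gamma,1]$. Suppose that for each $j\ge1$ the slack $\xi_j$ of $w_j$ at $i_j$ satisfies $\gamma+\xi_j\ge\rho$. Then
$$D\lesssim\frac1{\alpha\rho^3}\log\frac2{\alpha\rho}.$$

*Proof.* Let $N=\lceil10^4/(\alpha\rho^2)\rceil$, $\pi=1/N$ and $j_0=\lceil3N\log N\rceil$, so that $(1-\pi)^{j_0}\le N^{-3}$. We may assume $D\ge2j_0$. Define
$$\bar w_0=w_0,\quad\bar w_j=(1-\pi)\bar w_{j-1}+\pi w_j,\qquad q_0=1,\quad q_j=(1-\pi)q_{j-1}+\pi p_j .$$
Write $\bar w_j=(\bar p_j,\bar z_j)$. Each $q_j$ is a positive density, and $q_j=\bar p_j+(1-\pi)^j(1-p_0)$.

Fix $j>j_0$, and let $\psi$ come from Lemma 5.1 applied to $w_j$ and $\bar w_{j-1}$, for which $r=\bar p_j$. Since $1-p_0\le1-\alpha p_0$, and the latter is nonnegative with average $\epsilon\le\theta$, we have
$$\langle q_j\psi^2\rangle\le\langle\bar p_j\psi^2\rangle+\theta/N.$$
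Since $\alpha q_j\le1$, we also have
$$\frac{p_j}{\alpha q_j}\ge\frac{p_j^2}{q_j}+p_j(1-\alpha p_j)\ge2p_j\psi-q_j\psi^2+p_j(1-\alpha p_j).$$
Together with Lemma 5.1, these give
$$\frac1\alpha\big(\langle p_j/q_j\rangle-1\big)\ge0.99\,\theta\rho-2\lambda\bar z_{j-1,i_j}. \tag{3}$$

For fixed $l\ge1$, the coefficients of $z_l$ in $\bar z_l,\bar z_{l+1},\dots$ have Euclidean norm at most $\sqrt\pi$. The coefficient of $z_0$ in $\bar z_{j-1}$ is at most $N^{-3}$. The coordinates $i_j$ are distinct, so Cauchy–Schwarz gives $\sum_{j>j_0}\bar z_{j-1,i_j}\le2Da\sqrt\pi$. Summing (3) and using (2),
$$\sum_{j=j_0+1}^D\big(\langle p_j/q_j\rangle-1\big)\ge\alpha\theta\rho\,(0.495-0.06)D\ge0.4\,\epsilon\rho D .$$

Now $\log q_j-\log q_{j-1}\ge1-q_{j-1}/q_j=\frac\pi{1-\pi}(p_j/q_j-1)$. Therefore
$$\langle\log q_D\rangle-\langle\log q_{j_0}\rangle\ge\frac{\pi}{1-\pi}\cdot0.4\,\epsilon\rho D .$$

Jensen's inequality gives $\langle\log q_D\rangle\le0$. For the other term, write $q_{j_0}=\omega+(1-\omega)h$, where $\omega=(1-\pi)^{j_0}$ and $h$ is a density. Concavity in $h\in[0,1/\alpha]$ gives $\log q_{j_0}\ge(1-\alpha h)\log\omega$. Thus
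$$\langle\log q_{j_0}\rangle\ge\epsilon\log\omega\ge-\epsilon j_0\frac\pi{1-\pi}.$$
We conclude that $D\le2.5j_0/\rho$. ∎

**Lemma 5.4 (Branching creates slack).** If $(p,z)$ and $(q,z')$ support different signs at coordinate $i$, then their average has slack at least $c\alpha^3$ at every coordinate $j\ne i$.

*Proof.* Let $(\bar p,\bar z)$ be the average.

*Case 1: $2\lambda(z_i+z_i'-a)>\theta/4$.* Then $2\lambda a>\theta/4$ and $\bar z_i>a/2$. Hence $\bar z_j\le\sqrt3a/2$, and $2\lambda(a-\bar z_j)\ge\theta/32$.

*Case 2: $2\lambda(z_i+z_i'-a)\le\theta/4$.* Lemma 5.1 with $N=\lceil84/\alpha\rceil$ gives
$$\langle(p-r)^2/r\rangle=\langle p^2/r\rangle-1\ge\theta/2.$$
Since $|p-r|\le Nr$, we have $(p-r)^2/r\le(p-r)^2+N|p-r||1-r|$. Hence
$$\theta/2\le(N+2)\sqrt\theta\,\|p-r\|\le(N+2)\sqrt\theta\,\|p-q\|.$$
Finally, $\bar p(1-\alpha\bar p)\ge\alpha(p-q)^2/4$, so the slack is at least $\alpha/(16(N+2)^2)$. ∎

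A *feasible tree* is a rooted tree with the following properties. Each internal node carries a coordinate and has two or three children, labelled by different signs. No coordinate repeats along a path. Each leaf has a witness supporting all the signs on its path.

**Lemma 5.5 (Few disjoint subtrees branch).** In a feasible tree, let $v_1,\dots,v_M$ be internal nodes, none an ancestor of another. Let $h_j\ge2$ be the number of leaves below $v_j$. Then
$$\sum_j\min\{h_j,1/\alpha\}\lesssim1/\alpha.$$

*Proof.* Let $\alpha_0$ be a sufficiently small universal constant.

*Case 1: $\alpha\ge\alpha_0$.* For each $j$, average the witnesses of two leaves below different children of $v_j$. This average supports all the signs on the path to $v_j$. By Lemma 5.4, it has slack at least $c\alpha_0^3$ at the coordinate of every proper ancestor of $v_j$.

The subtree spanned by $v_1,\dots,v_M$ has a path with at least $\log_3M$ branching nodes. Take the averaged witness at the end of this path. Then, moving upward, take one averaged witness from another child of each branching node. These form a ladder. Lemma 5.3 with $\rho=\max\{\gamma,c\alpha_0^3\}$ gives $M=O(1)$.

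*Case 2: $\alpha<\alpha_0$.* Here $o(1)$ refers to $\alpha\to0$. Let $J=\lceil1/\alpha\rceil$. It suffices to rule out $\sum_j\min\{\lfloor h_j/2\rfloor,J\}\ge5J$. If this holds, choose $5J$ disjoint pairs of leaves. Each pair lies below a single $v_j$, and at most $J$ pairs lie below any one $v_j$.

At every node, order the children by their numbers of chosen leaves, breaking ties arbitrarily. For each two children, take complementary residuals, $g$ for the larger child and $\tau_0-g$ for the smaller. Let $A=\{g\ge0.9\tau_0\}$. Apply (1) with $t=0$, and recall that $\beta\tau_0^2\ge\theta$. This shows that:

- each density below the larger child gives $A$ mass at most $1/(0.81\theta)$;
- each density below the smaller child gives $A^c$ mass at most $100/\theta$.

Set the densities below the smaller child to zero outside $A$. A chosen leaf lies below a non-largest child at most $\log_2(10J)$ times, so it loses mass at most $200\log_2(10J)/\theta=o(1)$. After this trimming, the functions $p,p'$ of any two chosen leaves satisfy
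$$\langle\min\{p,p'\}\rangle=o(1),\qquad\langle pp'\rangle\le\frac1{0.81\alpha\theta}\le1.25 .$$

For each chosen pair $e$, let $r_e$ be the maximum of its two functions. Then $r_e\le1/\alpha$, $\langle r_e\rangle\ge2-o(1)$ and $\langle r_e^2\rangle\le2J$. For $e\ne e'$ we have $\langle r_er_{e'}\rangle\le5$.

If $e$ and $e'$ lie below different nodes $v_j$, this bound improves to $2.5$. Indeed, at their lowest common ancestor, one of $r_e,r_{e'}$ vanishes outside $A$, and the other gives $A$ mass at most $2/(0.81\theta)$. Consequently
$$(100-o(1))J^2\le\Big\langle\Big(\sum_er_e\Big)^2\Big\rangle\le5J\cdot2J+2.5\,(5J)^2+2.5\cdot5J\cdot J=85J^2 .$$
This is impossible when $\alpha_0$ is small. ∎

### 5.2 Proof of Theorem 4.1

We first show that the true signs have a witness.

**Lemma 5.6.** Draw $m\gtrsim\gamma^{-4}\beta^{-1}(\theta+1/\theta)\log(2d/\delta)$ i.i.d. samples from $\mathbb P$. With probability at least $1-\delta$, the following holds for every set $G$ of at least $\beta m$ of them. There is $z\ge0$ with $\|z\|_2\le a$ such that, for every $i$ and both residuals $g$ of $\operatorname{sign}(\mu^\star_i)$,
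$$\mathbb E_G(g+t)_+^2\le t^2+2z_it+1/\beta\qquad\text{for all }t\ge0 .$$
Here $\mathbb E_G$ denotes the average over $G$.

*Proof.* Let $Z=X-\mu^\star$ and $W_{i,\varsigma}=\mathrm{clip}(\varsigma Z_i)$. If $\varsigma\mu^\star_i\le0$, then $\mathrm{clip}(\varsigma X_i)\le W_{i,\varsigma}$. If $\varsigma\mu_i^\star\ge\tau$, then
$$\tau-\mathrm{clip}(\varsigma X_i)=\mathrm{clip}(\tau-\varsigma X_i)\le W_{i,-\varsigma}.$$
So each true residual is at most $c_0(W-\eta)$ for some $W\in\{W_{i,1},W_{i,-1}\}$.

With $B=\tau+R$, we have
$$|W_{i,\varsigma}|\le B,\qquad\mathbb EW_{i,\varsigma}^2\le1,\qquad\mathbb E(W_{i,\varsigma}-\varsigma Z_i)_+\le\frac1{4R}=\frac{\beta\eta}4 .$$
The hypothesis implies $m\gtrsim B^2\gamma^{-2}\log(2d/\delta)$.

*Second moments.* By Bernstein's inequality, with probability $1-\delta/2$ every $W_{i,\varsigma}^2$ has sample mean at most $1+\gamma/3$. Then $\mathbb E_GW_{i,\varsigma}^2\le(1+\gamma/3)/\beta$ for all $G$.

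*First moments.* For a probability vector $u$ and signs $\varsigma_i$ on its support, put $W_u=\sum_iu_iW_{i,\varsigma_i}$. Let $v\in[-B,B]$ be an upper $\beta$-quantile of $W_u$. Then
$$v+\beta^{-1}\mathbb E(W_u-v)_+=\mathbb E[hW_u]$$
for some $0\le h\le1/\beta$ with $\mathbb Eh=1$. Since $\operatorname{Var}h\le a^2$ and $\Sigma\preceq I$, Cauchy–Schwarz bounds this quantity by $a\|u\|_2+\eta/4$.

Let $T=\lceil64/\gamma^2\rceil$. At most $(2d)^T$ signed vectors $u$ have all entries in $T^{-1}\mathbb Z$. For each of them, $(W_u-v)_+$ has variance at most $1$ and range at most $2B$. By Bernstein's inequality, with probability $1-\delta/2$ all their sample means exceed their expectations by at most $1/(4R)$. Since $W_u\le v+(W_u-v)_+$, we get, for these $u$ and all $G$,
$$\mathbb E_GW_u\le a\|u\|_2+\eta/2 .$$

For a general $u$, apply this bound to the empirical distribution $\hat u$ of $T$ independent draws from $u$, and take expectations. We have $\mathbb E\|\hat u\|_2\le\|u\|_2+T^{-1/2}$ and $aT^{-1/2}\le\eta/2$. Hence
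$$\mathbb E_GW_u\le a\|u\|_2+\eta. \tag{4}$$

*The witness.* Define $z_i=(\max_\varsigma\mathbb E_GW_{i,\varsigma}-\eta)_+$. If $z\ne0$, use (4) with $u=z/\|z\|_1$ and the maximizing signs. Its left side equals $\eta+\|z\|_2^2/\|z\|_1$, so $\|z\|_2\le a$.

For $W=W_{i,\pm1}$ and $t\ge0$,
$$\mathbb E_G(W-\eta+t)_+^2\le\mathbb E_GW^2+2z_it+t^2 .$$
This is immediate for $t\le\eta$. For $t>\eta$, expand the square and use $\mathbb E_GW\le z_i+\eta$. Finally, $c_0\le(1+\gamma/2)/(1+3\gamma/4)\le1/(1+\gamma/6)$, so $c_0^2(1+\gamma/3)\le1$. Applying the last display at $t/c_0$ and multiplying by $c_0^2$ proves the lemma. ∎

We now prove the theorem, first without the subsampling step.

**Correctness.** Since $\theta+1/\theta\le1/(\alpha\epsilon)$, Lemma 5.6 applies. The uniform distribution on the kept clean points is a density. It therefore yields one witness for all the true signs. Following the true signs from the root leads to a leaf. There, the true sign is feasible at each unassigned coordinate, so it is the only feasible sign. The completed vector is $\operatorname{sign}(\mu^\star)$, and it passes Step 4.

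**Size of the tree.** Step 2 builds a feasible tree. A path with $D$ internal nodes gives a ladder of length $D$: start with the witness at its leaf and, moving upward, take a leaf witness below another child of each node. By Lemma 5.3 with $\rho=\gamma$, the depth is $\mathrm{poly}(1/\alpha,1/\gamma)$.

By Lemma 5.5, only $O(1/\alpha)$ internal nodes have no internal child. Every internal node lies on the path to one of these. So the tree has $\mathrm{poly}(1/\alpha,1/\gamma)$ nodes. Each node requires at most $3d$ quadratic programs, each of size $\mathrm{poly}(n,1/\alpha,1/\gamma)$.

**Size of the list.** Suppose $L\ge2$ vectors are returned. Their restrictions to $U$ are distinct and feasible. We arrange them into a new tree.

Split a set of vectors by sign at a coordinate of $U$ whenever two different signs each occur there at least twice. Repeat until no such split remains. Call the final parts of size at least two *groups*, and let their sizes be $h_1,\dots,h_M$. Each split creates at most one singleton and at least two larger parts. There are thus fewer singletons than groups, and $L\le2\sum_jh_j$.

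Consider a group of size $h\ge4$. At each coordinate exactly one sign is repeated, and at most two members deviate from it. All members but at most one deviate somewhere. For each of these choose one such coordinate, and join the member to the other deviator there, if there is one.

Every subgraph of the resulting graph has at most as many edges as vertices, so the graph is $3$-colourable. Each colour class is a star. Lemma 5.2 gives $h\lesssim1/(\alpha\gamma)$.

Now split the groups further until only singletons remain. The result is a feasible tree, so Lemma 5.5 gives
$$L\le2\sum_jh_j\lesssim\frac1\gamma\sum_j\min\{h_j,1/\alpha\}\lesssim\frac1{\alpha\gamma}.$$

**Subsampling.** Step 1 selects each point independently with probability $n_1/n$. For the analysis, toss the same kind of coin for each deleted clean point. The coins are independent of the sample, so the selected clean points are i.i.d. from $\mathbb P$.

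Let $Y_1,Y_2,Y_3$ count the selected kept, added and deleted points. Their means are $\alpha n_1$, $\theta\alpha n_1$ and $a^2\alpha n_1$. By Chernoff's bound, $|\sqrt{Y_j}-\sqrt{\mathbb EY_j}|\lesssim\sqrt{\log(2/\delta)}$ for all $j$ with probability $1-\delta/2$. With $\zeta=\gamma/100$, this gives
$$\sqrt{Y_2/Y_1}\le\sqrt{\theta'}:=(1+2\zeta)\sqrt\theta,\qquad\sqrt{Y_3/Y_1}\le a':=(1+\zeta)a+\zeta\min\{1,\sqrt\theta\}.$$

Put $\alpha'=1/(1+\theta')$ and $\beta'=1/(1+a'^2)$, and note that $\alpha'\le\beta'$. The selected kept points form at least an $\alpha'$ fraction of the subsample, and at least a $\beta'$ fraction of the selected clean points. The new threshold satisfies
$$a'+\sqrt{\theta'(1+a'^2)}\le(1+6\zeta)\tau^\star\le\frac{1+\gamma}{1+\gamma/2}\,\tau^\star .$$
Also $Y_1+Y_3\ge\alpha n_1/(2\beta)$, which is enough for Lemma 5.6. We run Steps 2–4 with parameters $(\alpha',\beta',\gamma/2,\delta/2)$. The preceding arguments apply to these $O(n_1)$ points and prove the theorem. ∎

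### 5.3 Proof of Theorem 4.2

We allot a constant fraction of $\delta$ to each event below. Let $S$ be the true support.

**A good subset.** There is a set $G_0$ of at least $\alpha n/2$ kept points whose second-moment matrix about $\mu^\star$, restricted to $S$, is at most $(24/\beta)I$.

For $\beta=1$ this is [CSV17, Proposition 1.1]. It states that among $m\ge k$ samples in $\mathbb R^k$ with covariance at most $I$, with probability $1-e^{-m/64}$ some $m/2$ or more have second-moment matrix about the mean at most $24I$.

For general $\beta$, discard the clean points with $\|Z_S\|_2^2>4k/\beta$. By the Markov and Chernoff inequalities there are at most $\beta m/2$ of them. Since $\beta m\gtrsim k\log(2k/\delta)$, the matrix Chernoff bound [Tro12] shows that $\sum Z_SZ_S^\top\preceq2mI$ over the rest. Let $G_0$ be the kept points that were not discarded.

**Candidates.** For each of the $L$ vectors $y$ from Stage 1, run Proposition 4.1 on the support of $y$, with inlier fraction $\alpha/2$ and variance $24/\beta$. Discard any run that exceeds its time or list bound. Pad the outputs with zeros to obtain candidates $(y,\hat\mu)$. One *good* candidate has the true signs and error at most $\Delta=C/\sqrt{\alpha\beta}\lesssim\tau^\star$. We take $C^2\ge768$.

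**Pruning.** We compare candidates in pairs. Each comparison divides $\mathbb R^d$ into two complementary regions, one for each candidate.

- If $y\ne y'$, fix $i$ and $\varsigma$, depending only on $\{y,y'\}$, such that exactly one of $y_i,y_i'$ equals $\varsigma$. That candidate receives $\{\varsigma x_i\ge\tau/2\}$. The tolerance is $32\alpha$.
- If $y=y'$ and $\|\hat\mu-\hat\mu'\|_2>4\Delta$, each candidate receives its side of the perpendicular bisector. The tolerance is $\alpha/32$.

A candidate passes if some $p$ with $0\le p\le2/\alpha$ and $\langle p\rangle=1$ puts at most the tolerated mass outside each of its regions. For each $y$, return a maximal set of passing candidates with pairwise distances greater than $4\Delta$.

The test is a linear program with $O(L/\alpha)$ constraints besides those defining the weights. Linear optimization over the weights amounts to sorting. So the ellipsoid method decides the test in time $\tilde O(n)\,\mathrm{poly}(L/\alpha)$ [GLS88].

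**Error.** The good candidate passes with $p$ uniform on $G_0$. In a comparison of the first kind, a clean point falls on the wrong side with probability at most $4/\tau^2\le8\alpha\beta$. By Chernoff's bound, at most $16\alpha\beta m$ clean points do so, for all $2d$ choices of $(i,\varsigma)$. This is at most a $32\alpha$ fraction of $G_0$.

In a comparison of the second kind, the bisector is at distance at least $\Delta$ from $\mu^\star$. The mass beyond it is at most $24/(\beta\Delta^2)\le\alpha/32$. By maximality, some returned candidate has the true signs and error at most $5\Delta$.

**Size of the list.** Let $N_y$ candidates be returned with signs $y$, and let $r_y\le2/\alpha$ be the maximum of their weights. Any two of these weights satisfy $\langle\min\{p,p'\}\rangle\le\alpha/16$. The maximum of $j$ of them therefore has average at least $j-j^2\alpha/32$. For $j=\lceil4/\alpha\rceil$ this exceeds $2/\alpha$. Hence $N_y\le4/\alpha$ and $\langle r_y\rangle\ge7N_y/8$.

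We also have $\langle r_y^2\rangle\le2N_y/\alpha$. For $y\ne y'$, splitting along their two regions gives $\langle r_yr_{y'}\rangle\le64(N_y+N_{y'})$. With $N=\sum_yN_y$,
$$(7N/8)^2\le\Big\langle\Big(\sum_yr_y\Big)^2\Big\rangle\le2N/\alpha+128LN .$$
Thus $N\lesssim1/\alpha+L\lesssim1/(\alpha\gamma)$. ∎

### 5.4 Proof of Theorem 4.3

We use the fact that a binomial variable with integer mean is at least its mean with probability at least $1/2$ [KB80].

**A common step.** Suppose $\mathbb Q_\ell$ has mean $b'e_\ell$, has covariance at most $I/\beta$, and has a constant $\ell$-th coordinate. Define
$$\mathbb P_\ell=\beta\,\mathbb Q_\ell+(1-\beta)\,\delta_{ve_\ell},\qquad v=b'+\frac1{\sqrt{\beta(1-\beta)}},$$
with $\mathbb P_\ell=\mathbb Q_\ell$ if $\beta=1$. Then $\mathbb P_\ell$ has mean $(a+b')e_\ell$ and covariance at most $I$.

With probability at least $1/2$, at least $\beta m$ clean points come from the component $\mathbb Q_\ell$. The adversary can then keep $\alpha n$ i.i.d. samples from $\mathbb Q_\ell$. Conditionally on this event, the algorithm still succeeds with probability at least $1/2$.

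Suppose further that one distribution $\nu$ satisfies $\nu\ge\alpha\mathbb Q_\ell$ for $\ell=1,\dots,M$. View $\nu$ as a mixture that gives weight $\alpha$ to $\mathbb Q_\ell$. Let $E_\ell$ be the event that at least $\alpha n$ of $n$ draws come from that component, so that $\Pr(E_\ell)\ge1/2$. The adversary can complete its kept points to a sample from $\nu^{\otimes n}$ conditioned on $E_\ell$. Under $\nu^{\otimes n}$, each $e_\ell$ is therefore listed with probability at least $1/4$. Provided $a+b'\ge\kappa\tau^\star$, we conclude that
$$L\ge M/4. \tag{5}$$

**Part (a).** Let $\nu$ have independent coordinates, equal to $b$ with probability $\alpha$ and to $-b/\theta$ otherwise. Each has mean $0$ and variance $1/\beta$. Let $\mathbb Q_\ell$ be $\nu$ conditioned on $x_\ell=b$. Then $b'=b$, and (5) holds with $M=d$.

**Part (b).** Let $r=\lfloor1/(16\gamma)\rfloor\ge2$, $M=\lfloor r/\alpha\rfloor$ and $q=(r-1)/(M-1)$. Let $\nu$ be the law of $h(\mathbf 1_A-q\mathbf 1_{[M]})$, where $A$ is a uniform $r$-subset of $[M]$. Let $\mathbb Q_\ell$ be $\nu$ conditioned on $\ell\in A$, an event of probability at least $\alpha$.

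Under $\mathbb Q_\ell$ the other coordinates are centred, and the covariance has norm $h^2q(1-q)\frac{M-1}{M-2}$. Choose $h>0$ to make this $1/\beta$. Then $b'=h(1-q)$. Using $\theta\ge3$ and $M\ge4r$,
$$\beta b'^2=\frac{M-r}{r-1}\cdot\frac{M-2}{M-1}\ge\theta\Big(1+\frac2{3r}\Big)\Big(1-\frac2{7r}\Big)\ge\theta\Big(1+\frac1{8r}\Big)^2 .$$
Since $b\ge\tau^\star/2$, we get $a+b'\ge(1+\frac1{16r})\tau^\star\ge(1+\gamma)\tau^\star$. Now apply (5).

**Part (c).** Let $b'=2\kappa b\ge\kappa\tau^\star$ and $q=1/(1+4\kappa^2\theta)$. Encode the bit $1$ as $b'$ and the bit $0$ as $-1/(\beta b')$. An encoded $\mathrm{Ber}(q)$ bit has mean $0$ and variance $1/\beta$. Under $\mathbb Q_\ell$, let bit $\ell$ equal $1$ and let the other bits be independent $\mathrm{Ber}(q)$. A direct calculation gives
$$\chi^2\big(\mathrm{Ber}(\alpha)\,\|\,\mathrm{Ber}(q)\big)=\frac{(\alpha-q)^2}{q(1-q)}\le4\kappa^2\alpha\epsilon .$$

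Let $\Pi$ be the law of an $n\times d$ bit matrix with independent columns. With probability $\omega=d^{-3/4}/4$, a column is *special* and has i.i.d. $\mathrm{Ber}(\alpha)$ entries. Otherwise it has i.i.d. $\mathrm{Ber}(q)$ entries. Let $E_\ell$ be the event that column $\ell$ is special and has at least $\alpha n$ ones. Then $\Pi(E_\ell)\ge\omega/2$.

Given $E_\ell$, choose at random $\alpha n$ of the rows that have a one in column $\ell$. On these rows the other columns are independent. Each has $\chi^2$-divergence from $\mathrm{Ber}(q)^{\otimes\alpha n}$ at most
$$\omega^2\exp(4\kappa^2\alpha^2\epsilon n)\le\omega^2\sqrt d=\frac1{16d}.$$
So the law of these rows is within total variation distance $\frac12\sqrt{e^{1/16}-1}<\frac14$ of $\mathbb Q_\ell^{\otimes\alpha n}$.

The adversary treats its kept points as these rows, and draws their positions and the rest of the matrix from the conditional law. The result is within distance $1/4$ of $\Pi(\cdot\mid E_\ell)$. Under $\Pi$, each $e_\ell$ is therefore listed with probability at least $\frac\omega2(\frac12-\frac14)$. Summing over $\ell$ gives $L\ge d\omega/8=d^{1/4}/32$. ∎

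## 6 Conclusion

The signal condition that makes robust sparse mean estimation easy has an exact form, and it extends to every corruption level. At $\sigma\tau^\star$ no amount of data confines the support to a short list. Slightly above it, logarithmically many samples and near-linear time suffice.

Our results are theoretical. The universal constants and the polynomial overhead of Stage 1 are large, the algorithm needs $\sigma$, $\alpha$ and $\beta$, and we do not claim that the factor $\gamma^{-4}$ in the sample size is optimal. It remains open whether a first-order method as simple as that of [MCHFH23] can reach the same threshold.

## References

- [BB20] M. Brennan, G. Bresler. Reducibility and statistical-computational gaps from secret leakage. COLT 2020.
- [CCKL25] Z. Chen, S. Compton, D. Kane, J. Li. High-accuracy list-decodable mean estimation. arXiv:2511.17822.
- [CMY20] Y. Cherapanamjeri, S. Mohanty, M. Yau. List decodable mean estimation in nearly linear time. arXiv:2005.09796.
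- [CSV17] M. Charikar, J. Steinhardt, G. Valiant. Learning from untrusted data. STOC 2017.
- [DKKLT21] I. Diakonikolas, D. Kane, D. Kongsgaard, J. Li, K. Tian. List-decodable mean estimation in nearly-PCA time. arXiv:2011.09973.
- [DKKPP22] I. Diakonikolas, D. Kane, S. Karmalkar, A. Pensia, T. Pittas. List-decodable sparse mean estimation via difference-of-pairs filtering. arXiv:2206.05245.
- [DKLP22] I. Diakonikolas, D. Kane, J. Lee, A. Pensia. Outlier-robust sparse mean estimation for heavy-tailed distributions. arXiv:2211.16333.
- [DKS17] I. Diakonikolas, D. Kane, A. Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. arXiv:1611.03473.
- [DKS18] I. Diakonikolas, D. Kane, A. Stewart. List-decodable robust mean estimation and learning mixtures of spherical Gaussians. arXiv:1711.07211.
- [GLS88] M. Grötschel, L. Lovász, A. Schrijver. *Geometric Algorithms and Combinatorial Optimization.* Springer, 1988.
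- [IP26] G. Iakovidis, A. Pensia. Fast algorithms for sparse PCA and robust sparse estimation. arXiv:2609.09701.
- [KB80] R. Kaas, J. Buhrman. Mean, median and mode in binomial distributions. *Statistica Neerlandica*, 1980.
- [KTK80] M. Kozlov, S. Tarasov, L. Khachiyan. The polynomial solvability of convex quadratic programming. *USSR Comput. Math. Math. Phys.*, 1980.
- [MCHFH23] J. Ma, R. R. Chen, Y. He, S. Fattahi, W. Hu. Sparse mean estimation in adversarial settings via incremental learning. arXiv:2305.15276.
- [Pen24] A. Pensia. A sub-quadratic time algorithm for robust sparse mean estimation. arXiv:2403.04726.
- [SCV18] J. Steinhardt, M. Charikar, G. Valiant. Resilience: a criterion for learning in the presence of arbitrary outliers. ITCS 2018.
- [Tro12] J. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 2012.
- [ZS22] S. Zeng, J. Shen. List-decodable sparse mean estimation. NeurIPS 2022.
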